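\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\vec}[1]{\mathbf{#1}}
\DeclareMathOperator*{\pr}{\mathbf{Pr}}
\DeclareMathOperator*{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\sos}{\le_{\mathrm{sos}}}
\newcommand{\x}{\vec x}
\newcommand{\w}{\vec w}
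\newcommand{\bu}{\vec u}
\newcommand{\p}{\vec p}
\newcommand{\q}{\vec q}
\newcommand{\z}{\vec z}
\newcommand{\A}{\vec A}
\newcommand{\M}{\vec M}
\newcommand{\I}{\vec I}
\newcommand{\Sig}{\vec \Sigma}
\newcommand{\Gam}{\vec \Gamma}

\title{Efficient Testable Learning of Halfspaces\\ under Mixtures of Localized Gaussians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Soft localization turns a Gaussian into one that is thin in a chosen direction. We study testable learning of homogeneous halfspaces with adversarial label noise when the data is pooled from many such localizations, whose directions and widths are unknown. We give a polynomial-time proper tester-learner with error $O(\opt)+\eps$ that accepts \emph{every} mixture of soft localizations of an unknown centered Gaussian, however many components it has. The same method gives error $O(k)\,\opt+\eps$, in time polynomial in $k$, while accepting every mixture of $k$ arbitrary centered Gaussians. No separation is assumed, and the condition numbers enter only the running time, through their logarithm. The factor $k$ is nearly optimal: under the randomized Exponential Time Hypothesis, no efficient proper learner achieves a factor $o(k/\log k)$, even if it knows the mixture. The main tool is a testable separation oracle, obtained from a short chain of convex programs that never estimates the mixture.
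\end{abstract}

\section{Introduction}

A unit vector $\w\in\R^d$ defines the homogeneous halfspace $\x\mapsto\sign(\w\cdot\x)$. For a distribution $D$ on $\R^d\times\{\pm1\}$, write $\err(\w)=\pr_{(\x,y)\sim D}[\sign(\w\cdot\x)\ne y]$ and $\opt=\inf_{\w}\err(\w)$. When both the labels and the marginal $D_\x$ are arbitrary, no efficient learner is expected to come within a constant factor of $\opt$~\cite{Dan16}. When $D_\x$ is Gaussian, error $O(\opt)+\eps$ is achievable in polynomial time~\cite{ABL17,DKS18}. Rubinfeld and Vasilyan~\cite{RV23} proposed that a learner should check such an assumption before relying on it. We use the version of their model in which a whole family of marginals must be accepted.

\begin{definition}[Testable Learning for a Family of Marginals~\cite{RV23,GKSV23b}]
A \emph{proper tester-learner} draws i.i.d.\ samples from $D$ and either rejects or outputs a unit vector $\w$. It has error $F\cdot\opt+\eps$ and failure probability $\tau$ with respect to a family $\G$ if:
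\begin{itemize}
\item (Completeness) For every $D$ with $D_\x\in\G$, it rejects with probability at most $\tau$.
\item (Soundness) For every $D$, the probability that it outputs a $\w$ with $\err(\w)>F\cdot\opt+\eps$ is at most $\tau$.
\end{itemize}
\end{definition}

Diakonikolas, Kane, Kontonis, Liu and Zarifis~\cite{DKKLZ23} obtained $F=O(1)$ in time $\poly(d/\eps)$ for the standard Gaussian; see also the concurrent work~\cite{GKSV23a}. Their algorithm is built on the \emph{soft localization} of~\cite{DKS18}. It keeps an example with probability $\exp(-(\sigma^{-2}-1)(\vec v\cdot\x)^2/2)$, which turns $\normal(\vec0,\I)$ into $\normal(\vec 0,\I-(1-\sigma^2)\vec v\vec v^\top)$. Since the algorithm chose $\vec v$ and $\sigma$, it can undo the distortion and compare the result with a standard Gaussian.

Now suppose that somebody else did the localizing. This is the situation when a data set is pooled from learners that each labeled the points near their own current boundary. Each example then comes from some soft localization, but we do not know which. The following family describes such data.

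\begin{definition}[Mixtures of Localized Gaussians]\label{def:family}
An \emph{$r$-fold soft localization} of $\normal(\vec0,\Sig)$ is a distribution $\normal(\vec0,(\Sig^{-1}+\vec Q)^{-1})$ with $\vec Q\succeq\vec 0$ of rank at most $r$. The family $\G(k,r,\kappa)$ consists of all convex combinations $\sum_{j=1}^k\pi_jD_j$, where each $D_j$ is a mixture, with an arbitrary mixing measure, of $r$-fold soft localizations of some $\normal(\vec 0,\Sig_j)$. All covariance matrices involved must have their eigenvalues in $[1/\kappa,\kappa]$.
\end{definition}

Thus $\G(1,1,\kappa)$ describes the pooled data above, and $\G(k,0,\kappa)$ consists of the mixtures of $k$ centered Gaussians. These distributions lack the anti-concentration that localization relies on. For example, the even mixture of $\normal(\vec 0,\I)$ and one localization of width $\sigma$ is nearly isotropic, yet it has constant mass in a slab of width $\sigma$. Different components can be thin in different directions and at different scales. We ask:
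\begin{center}
\emph{Is there a polynomial-time constant-factor tester-learner that accepts every mixture of soft localizations? How must the factor grow when unrelated Gaussians are mixed?}
\end{center}

\paragraph{Main Results} The answer to the first question is yes.

\begin{theorem}[Testable Learning under Mixtures]\label{thm:main}
Let $k\ge1$, $0\le r\le d$, $\kappa\ge2$ and $\eps,\tau\in(0,1)$. There is a proper tester-learner with respect to $\G(k,r,\kappa)$ with sample and time complexity $\poly(d,k,1/\eps,\log\kappa,\log(1/\tau))$, failure probability $\tau$, and error $F\cdot\opt+\eps$, where
\[
F=O(k)\ \text{ if } r=0,\qquad\qquad F=(k+r)^{O(1)}\ \text{ if } r\ge1 .
\]
In particular, the error is $O(\opt)+\eps$ with respect to $\G(1,1,\kappa)$.
\end{theorem}

The second result shows that neither parameter can be removed from $F$.

\begin{theorem}[Hardness of Proper Learning]\label{thm:hard}
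Assume the randomized Exponential Time Hypothesis. In neither of the following settings is there a $\poly(d,k,\kappa)$-time algorithm that finds, with probability $2/3$, a unit vector $\w$ with $\err(\w)\le F\cdot\opt+1/10$:
\begin{enumerate}[label=(\roman*)]
\item $D_\x\in\G(k,0,\kappa)$ and $F=o(k/\log k)$;
\item $D_\x\in\G(1,r,\kappa)$ and $F=r^{o(1)}$.
\end{enumerate}
This holds even if the algorithm is given a full description of $D$.
\end{theorem}

So for mixtures of $k$ centered Gaussians the best factor for proper learning is $k$, up to $O(\log k)$, with or without testing. For localizations of one Gaussian, the number of components does not matter at all. The algorithm depends only on the directions of the examples. It therefore also accepts every distribution obtained from $\G(k,r,\kappa)$ by rescaling examples by positive numbers, such as mixtures of heavy-tailed elliptical distributions.

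We have not determined the right exponent for $r\ge1$. The lower bound concerns proper learners only, and we do not treat components with nonzero means or halfspaces with a threshold.

\paragraph{Related Work} The closest result is the universal tester-learner of Gollakota, Klivans, Stavropoulos and Vasilyan~\cite{GKSV23b}. It has error $O(\opt)+\eps$ for marginals with a bounded Poincar\'e constant whose two-dimensional projections obey constant upper and lower density bounds. The two-component example above violates these bounds by a factor of about $1/\sigma$. Later tester-learners for general halfspaces~\cite{DKLZ24,DIKL26} target a single Gaussian.

Without testing, Zheng~\cite{Zhe26} gives a proper constant-factor learner for one log-concave marginal. Talwar~\cite{Tal20} and Shen~\cite{She24} handle log-concave mixtures under a large-margin assumption. For constant $k$ one could try to estimate the mixture first, but the exponents of the general estimators~\cite{MV10,BDJ22} grow with $k$. We know of no earlier tester-learner, for either $\G(1,1,\kappa)$ or $\G(k,0,\kappa)$, that has the running time of Theorem~\ref{thm:main} and a factor independent of $d$ and $\kappa$.

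\subsection{Overview of Techniques}

\paragraph{Separation in Place of Parameter Distance}
Under a mixture, the angle between two vectors says little about their disagreement. We therefore run the ellipsoid method. Given a candidate $\w$ with many mistakes, we construct a vector $\vec g$ with $\w\cdot\vec g<0$, and we certify that $\bu\cdot\vec g>0$ for every $\bu$ with few mistakes. Certificates of non-optimality have been used to drive halfspace learners before, for instance in~\cite{CKMY20,DKKTZ20}.

Map each example to $\p=y\x/|\w\cdot\x|$. Then $\w\cdot\p=-1$ on the mistakes of $\w$ and $\w\cdot\p=1$ elsewhere. Suppose we have a small set of these points, possibly shrunk, which we call \emph{anchors}. Let $\A$ be their second moment matrix, and suppose that two conditions hold.

First, the fourth moment of the anchors in each direction $\bu$ is $O((\bu^\top\A\bu)^2)$. Their sum then has a positive correlation with every $\bu$ that makes few mistakes. Sum-of-squares certificates of this property come from robust statistics~\cite{KSS18} and were brought to testable learning in~\cite{GKSV23b}.

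Second, most of the other points are dominated by $\A$. This is an affine-invariant form of the wedge bound of~\cite{DKKLZ23} and of its one-matrix version in~\cite{GKSV23b}. It lets us add the mistakes of $\w$ to the sum without losing the positive correlation. If the mistakes outnumber the anchors, the result is the desired $\vec g$.

\paragraph{Finding Anchors without Knowing the Mixture}
The fourth moment condition is not convex, because $\A$ appears twice. We replace one occurrence by the matrix from the previous round, which gives a chain of convex programs with solutions $\A_1,\A_2,\dots$. The chain need not converge. Instead, a geometrically weighted sum of the rounds telescopes to a valid certificate.

The other danger is that a component is gradually lost along the chain. We rule this out by an exchange argument: a solution that neglects a component can be improved by adding the anchors of that component.

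\paragraph{Anchors for Many Localizations}
For one Gaussian, a thin band around $\w^\perp$ supplies the anchors. For a mixture of localizations, the band can be degenerate, but in at most $r+1$ directions. We enlarge it by a low-rank quadratic form that minimizes a log-determinant functional. This is a low-rank relative of the rescalings of Tyler and Forster~\cite{Tyl87,For02}, and it is used only in the analysis. That only a few directions can be degenerate is also exploited, on the hypercube, in~\cite{DIM26}.

\subsection{Preliminaries}

Vectors and matrices are in boldface, and $\|\cdot\|$ is the Euclidean or operator norm. For a symmetric matrix $\A$ we write $\A[\bu]=\bu^\top\A\bu$. Running times count arithmetic operations on real numbers.

\paragraph{Sums of Squares} For quartic forms $f,g$ in $\bu$, we write $f\sos g$ if $g-f$ is a sum of squares. This implies $f\le g$ pointwise, and it is a semidefinite constraint of size $\poly(d)$. Sums of squares form a closed convex cone, so the relation is preserved by taking expectations. It is also preserved by linear substitutions.

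\begin{fact}\label{fact:sos}
(a) If $\vec 0\preceq\A\preceq\A'$ and $\vec 0\preceq\vec P\preceq\vec P'$, then $\A[\bu]\vec P[\bu]\sos\A'[\bu]\vec P'[\bu]$.
(b) For linear forms $a,b$ we have $(a+b)^4\sos8a^4+8b^4$.
(c) For a symmetric $d^2\times d^2$ matrix $\vec X$ we have $\vec X[\bu\otimes\bu]\sos\|\vec X\|\,\|\bu\|^4$.
\end{fact}
Parts (a) and (c) hold because positive semidefinite quadratic forms are sums of squares. In (b), the difference is $6(a^2-b^2)^2+(a-b)^4$.

\section{A Testable Separation Oracle}\label{sec:oracle}

This section is deterministic. Its input is a unit vector $\w$, examples $(\x_i,y_i)_{i\in[n]}$, and parameters $k,\kappa,\lambda,m$ with $\lambda\ge3$ and $8\lambda^3\le m\le n/(4k)$. Put
\[
\p_i=\frac{y_i\x_i}{|\w\cdot\x_i|}.
\]
If $\bu$ classifies example $i$ correctly, then $\bu\cdot\p_i\ge0$. We use the following constants, each a fixed power of $\lambda$ up to an absolute factor:
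\[
\delta=\frac1{16\lambda^4},\quad K_0=\frac{\lambda^2}{\delta},\quad K_1=144\lambda K_0,\quad K_2=\lambda^2K_1,\quad \gamma=\frac1{\sqrt{8K_2}},\quad \eta=\frac{\gamma^2}{1024K_0}.
\]
The remaining parameters affect only the running time:
\[
B=\kappa dn^2,\quad L=\lceil\log_2(17\kappa B^2)\rceil,\quad \zeta=\frac1{516\kappa^2K_1},\quad T=\Big\lceil\log_2\frac{2\kappa n}{\sqrt\zeta}\Big\rceil,\quad \Delta=\frac{\gamma\sqrt\zeta}{64nB^2}.
\]

The next definition describes the structure under which the oracle accepts. The algorithm is not told this structure.

\begin{definition}[Blocks]\label{def:block}
A \emph{block} consists of sets $H\subseteq V\subseteq[n]$ with $|H|\le3m$, integers $\ell_i\in\{0,\dots,L\}$ for $i\in V$ that vanish outside $H$, and a matrix $\Gam$ with $\I/(258\kappa^2)\preceq\Gam\preceq\kappa^2n^2\I$. The points $\q_i=2^{-\ell_i}\p_i$ must satisfy:
\begin{enumerate}[label=(B\arabic*)]
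\item $\sum_{i\in H}(\bu\cdot\q_i)^4\sos\lambda m\,\Gam[\bu]^2$.
\item $\sum_{i\in H}\q_i\q_i^\top\succeq(m/\lambda)\Gam$.
\item For $i\in V$ one can write $\q_i=\bar{\vec b}_i+\bar{\vec c}_i$ with $\bar{\vec b}_i\bar{\vec b}_i^\top\preceq\lambda\Gam$ and $\sum_{i\in V}\bar{\vec c}_i\bar{\vec c}_i^\top\preceq\lambda m\Gam$.
\end{enumerate}
The block is \emph{strong} if (B2) also holds for every subset of $H$ of size at least $|H|/2$.

A \emph{block decomposition} is a nonempty family of at most $k$ blocks with disjoint sets $V_j$, such that $J=[n]\setminus\bigcup_j(V_j\setminus H_j)$ has size at most $5km$, and either $k\le\lambda$ or all blocks are strong.
\end{definition}

\begin{proposition}[Testable Separation]\label{prop:oracle}
Algorithm 1 runs in time $\poly(n,d,\log\kappa)$. It either rejects or returns a vector $\vec g$ with $\|\vec g\|\le1$ such that:
\begin{enumerate}[label=(\roman*)]
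\item $\bu\cdot\vec g\ge\Delta$ for every unit vector $\bu$ that misclassifies at most $\eta m$ examples.
\item $\w\cdot\vec g<0$ if $\w$ misclassifies at least $40km$ examples.
\end{enumerate}
It does not reject if the points $\p_i$ are well defined, have norm at most $B^2$, and admit a block decomposition.
\end{proposition}

The algorithm repeatedly solves the following program $\mathrm{CP}(\vec P)$, in which $\vec P\succ\vec 0$ is fixed. Its variables are a cap $\chi\ge1$, anchor weights $\omega_{i\ell}\in[0,\chi]$ for $i\in[n]$ and $0\le\ell\le L$, shrinking factors $s_i\in(0,1]$, and vectors $\vec b_i,\vec c_i\in\R^d$. Writing
\[
\A=\zeta\I+\frac1m\sum_{i,\ell}\omega_{i\ell}\,4^{-\ell}\p_i\p_i^\top,
\]
the program is
\begin{align}
\text{minimize}\quad& km\chi+\sum_{i,\ell}\omega_{i\ell}+\sum_i\ln(1/s_i)\notag\\
\text{subject to}\quad&\frac1m\sum_{i,\ell}\omega_{i\ell}\,16^{-\ell}(\bu\cdot\p_i)^4\sos K_2\,\vec P[\bu]\,\A[\bu],\label{eq:C1}\\
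&s_i\p_i=\vec b_i+\vec c_i\ \text{ and }\ \vec b_i\vec b_i^\top\preceq K_0\A\ \text{ for all } i,\qquad\sum_i\vec c_i\vec c_i^\top\preceq K_0m\A.\label{eq:C2}
\end{align}

\begin{center}
\fbox{\parbox{6in}{
\textbf{Input:} A unit vector $\w$; examples $(\x_i,y_i)_{i\in[n]}$; parameters $k,\kappa,\lambda,m$.\\
\textbf{Output:} A rejection, or a vector as in Proposition~\ref{prop:oracle}.
\begin{enumerate}
\item Reject if some $i$ has $\w\cdot\x_i=0$ or $\|\p_i\|>B^2$. Set $\A_0=\kappa^2n^2\I$.
\item For $t=1,\dots,T$:
\begin{enumerate}
\item Find a feasible solution of $\mathrm{CP}(\A_{t-1})$ whose cost is within $1$ of optimal. Let $\A_t$ be its matrix $\A$.
\item Reject unless $\A_t\succeq2\zeta\I$ and $km\chi+\sum_{i,\ell}\omega_{i\ell}+\sum_i(1-s_i)\le13km$.
\item Set $\vec g_t=\frac1m\sum_{i,\ell}\omega_{i\ell}2^{-\ell}\p_i$.
\end{enumerate}
\item Let $S=\{i:\w\cdot\p_i=-1\}$. With the $s_i$ of round $T$, set $\vec g'=\frac1m\sum_{i\in S}s_i\p_i$.
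\item Return $\vec g=\big(\sum_{t=1}^T2^{t-T}\vec g_t+\vec g'\big)/(8nB^2)$.
\end{enumerate}}}

\smallskip Algorithm 1: Testable Separation
\end{center}

The objective of $\mathrm{CP}(\vec P)$ is convex, and by Schur complements its constraints are semidefinite. Since $\vec P,\A\succeq\zeta\I$, we get a strictly feasible point by taking $\chi=2$, $\vec c_i=\vec 0$, and all $\omega_{i\ell}$ and $s_i$ equal to $(nd\kappa)^{-C}$ for a large constant $C$. The cost of this point bounds $\chi$ and each $\ln(1/s_i)$ in any better solution, and hence bounds all the variables. So Step 2(a) takes polynomial time by the ellipsoid method~\cite{GLS88}.

\subsection{Soundness: Telescoping the Chain}

\begin{lemma}\label{lem:sound}
Any vector $\vec g$ returned by Algorithm 1 has norm at most $1$ and satisfies (i) and (ii).
\end{lemma}
\begin{proof}
Let $\widetilde{\vec g}=8nB^2\vec g$. By Step 2(b), $\|\widetilde{\vec g}\|\le(26km+n)B^2/m\le8nB^2$. The set $S$ consists of the mistakes of $\w$, and $|\w\cdot\p_i|=1$ for all $i$. Hence Step 2(b) also gives
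\[
m\,\w\cdot\widetilde{\vec g}\le26km-(|S|-13km),
\]
which proves (ii).

For (i), put $f_i=\bu\cdot\p_i$ and $a_t=\sqrt{\A_t[\bu]}$. The set $N=\{i:f_i<0\}$ has size at most $\eta m$. Fix a round $t$ and let $\mu_i=\sum_\ell\omega_{i\ell}2^{-\ell}$. Since $a_t^2\ge2\zeta$, H\"older's inequality and~\eqref{eq:C1} give
\[
\frac{a_t^2}2\le\frac1m\sum_{i,\ell}\omega_{i\ell}(2^{-\ell}f_i)^2\le\Big(\frac1m\sum_i\mu_i|f_i|\Big)^{2/3}\big(K_2a_{t-1}^2a_t^2\big)^{1/3}.
\]
Rearranging, and using $(a_t-a_{t-1}/2)^2\ge0$, we get
\begin{equation}\label{eq:l1}
\frac1m\sum_i\mu_i|f_i|\ge\gamma\frac{a_t^2}{a_{t-1}}\ge\gamma\Big(a_t-\frac{a_{t-1}}4\Big).
\end{equation}

Next we bound the contribution of $N$. Step 2(b) gives $\chi\le13$, so
\[
\mu_i^2\le2\sum_\ell\omega_{i\ell}2^{-\ell}\sum_{\ell'\ge\ell}\chi2^{-\ell'}\le64\sum_\ell\omega_{i\ell}4^{-\ell}.
\]
By Cauchy--Schwarz, $\frac1m\sum_{i\in N}\mu_i|f_i|\le8\sqrt\eta\,a_t\le\gamma a_t/4$. Subtracting twice this quantity from~\eqref{eq:l1} gives $\bu\cdot\vec g_t\ge\frac\gamma2(a_t-a_{t-1}/2)$.

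This bound may be negative in some rounds, but its weighted sum telescopes:
\[
\sum_{t=1}^T2^{t-T}\,\bu\cdot\vec g_t\ge\frac\gamma2\big(a_T-2^{-T}a_0\big)\ge\frac\gamma4a_T .
\]
The last step uses $a_0=\kappa n$, $a_T\ge\sqrt\zeta$ and the choice of $T$. Finally,~\eqref{eq:C2} and Cauchy--Schwarz give
\[
\bu\cdot\vec g'\ge-\frac1m\sum_{i\in N}\big(|\bu\cdot\vec b_i|+|\bu\cdot\vec c_i|\big)\ge-(\eta+\sqrt\eta)\sqrt{K_0}\,a_T\ge-\frac\gamma8a_T.
\]
Thus $\bu\cdot\widetilde{\vec g}\ge\gamma\sqrt\zeta/8$, which is (i).
\end{proof}

\subsection{Completeness: An Exchange Argument}

\begin{lemma}\label{lem:complete}
Suppose that the points admit a block decomposition, and that $\Gam\preceq K_1\vec P$ for each of its blocks. Then every feasible solution of $\mathrm{CP}(\vec P)$ with cost within $1$ of optimal passes Step 2(b) and satisfies $\Gam\preceq K_1\A$ for each block.
\end{lemma}

The same constant $K_1$ appears in the hypothesis and the conclusion, so nothing is lost from round to round. The proof uses the following operation, in which $\ln_+=\max(\ln,0)$.

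\begin{claim}[Repairing a Block]\label{clm:repair}
Take a feasible solution of $\mathrm{CP}(\vec P)$ and a block with $\Gam\preceq K_1\vec P$. Let $H'\subseteq H$ satisfy (B2) in place of $H$, and assume $\omega_{i\ell_i}+\delta\le\chi$ for all $i\in H'$. Add $\delta$ to $\omega_{i\ell_i}$ for each $i\in H'$. For each $i\in V$ with $s_i<2^{-\ell_i}$, replace $(s_i,\vec b_i,\vec c_i)$ by $(2^{-\ell_i},\bar{\vec b}_i,\bar{\vec c}_i)$. The result is feasible, and the cost increases by at most
\[
3\delta m-\sum_{i\in V}\ln_+(2^{-\ell_i}/s_i).
\]
\end{claim}
\begin{proof}
By (B2), the matrix $\A$ increases by some $\vec X\succeq(\delta/\lambda)\Gam$. Then $K_0\vec X\succeq\lambda\Gam$, so (B3) shows that~\eqref{eq:C2} still holds. By (B1) and Fact~\ref{fact:sos}(a),
\[
\frac\delta m\sum_{i\in H'}(\bu\cdot\q_i)^4\sos\delta\lambda\,\Gam[\bu]^2=K_2\cdot\frac{\Gam[\bu]}{K_1}\cdot\frac{\delta\,\Gam[\bu]}\lambda\sos K_2\,\vec P[\bu]\,\vec X[\bu].
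\]
The two ends of this display are the increases of the two sides of~\eqref{eq:C1}, so~\eqref{eq:C1} still holds. The bound on the cost follows from $|H|\le3m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:complete}]
\emph{Each block is dominated.} Fix a block. If $k\le\lambda$, raise $\chi$ by $\delta$, at a cost of at most $\delta\lambda m$, and repair the block with $H'=H$.

Otherwise the block is strong. Let $H'=\{i\in H:\omega_{i\ell_i}\le1/2\}$. If $|H'|<|H|/2$, then $H\setminus H'$ satisfies (B2), so $\A\succeq\Gam/(2\lambda)$ and we are done. If $|H'|\ge|H|/2$, repair the block with this $H'$, which is allowed because $\chi\ge1$.

A repair cannot lower the cost by more than $1$. So in both remaining cases the original solution satisfies
\[
\sum_{i\in V}\ln_+(2^{-\ell_i}/s_i)\le(3+\lambda)\delta m+1\le\frac m{4\lambda^3}.
\]
Hence the set $H_0=\{i\in H:s_i<2^{-\ell_i}/3\}$ has size at most $m/(4\lambda^3)$. By (B1) and Cauchy--Schwarz, $\sum_{i\in H_0}(\bu\cdot\q_i)^2\le\frac m{2\lambda}\Gam[\bu]$ for every $\bu$. Now (B2) and~\eqref{eq:C2} give
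\[
\frac m{18\lambda}\Gam[\bu]\le\sum_{i\in H\setminus H_0}s_i^2(\bu\cdot\p_i)^2\le2\sum_{i\in H}\big((\bu\cdot\vec b_i)^2+(\bu\cdot\vec c_i)^2\big)\le8K_0m\,\A[\bu].
\]
This says that $\Gam\preceq K_1\A$. As there is at least one block, $\A\succeq\I/(258\kappa^2K_1)=2\zeta\I$.

\emph{The budget is met.} Replace $(\chi,\omega,s,\vec b,\vec c)$ by $(\chi/4+1,\ \omega/4,\ s/2,\ \vec b/2,\ \vec c/2)$. The new matrix is at least $\A/4$, so this solution is feasible. Then repair every block with $H'=H$, which the new cap permits. Afterwards the shrinking factor of $i$ equals $1$ if $i\notin J$, and is at least $s_i/2$ if $i\in J$. Comparing the cost with that of the original solution gives
\[
\frac34\Big(km\chi+\sum_{i,\ell}\omega_{i\ell}\Big)+\sum_{i\notin J}\ln(1/s_i)\le km+3\delta km+|J|\ln2+1\le6km.
\]
We have $1-s_i\le\ln(1/s_i)$ for $i\notin J$, and $1-s_i\le1$ for $i\in J$. So the quantity tested in Step 2(b) is at most $8km+|J|\le13km$.
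\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:oracle}]
The running time was discussed above, and Lemma~\ref{lem:sound} gives (i) and (ii). Every block has $\Gam\preceq\A_0$. So if a block decomposition exists, Lemma~\ref{lem:complete} applies in every round by induction.
\end{proof}

\section{Efficient Testable Learning under Mixtures}

Section~\ref{sec:blocks} shows that samples from $\G(k,r,\kappa)$ admit block decompositions. Section~\ref{sec:final} combines this with Proposition~\ref{prop:oracle} to prove Theorem~\ref{thm:main}.

\subsection{From Localized Gaussians to Blocks}\label{sec:blocks}

Each sufficiently heavy distribution $D_j$ of Definition~\ref{def:family} will give one block. In the next three lemmas, $\x$ is drawn from a mixture of $r$-fold soft localizations of a single $\normal(\vec 0,\Sig)$, with all eigenvalues in $[1/\kappa,\kappa]$. The covariance $\Sig'$ of any component satisfies $\Sig'\preceq\Sig$, and $\Sig-\Sig'=\Sig\vec Q\Sig'$ has rank at most $r$.

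Fix a unit vector $\w$ and $\alpha\in(0,1/4]$. Choose $\theta$ with $\pr[|\w\cdot\x|\le\theta]=\alpha$. The eigenvalue bounds give $\alpha/\sqrt\kappa\le\theta\le\sqrt\kappa$. For $\M\succeq\vec 0$ define
\begin{gather*}
\rho(\x)^2=\max\big\{(\w\cdot\x)^2,\ \theta^2+\M[\x]\big\},\qquad U=\big\{\x:(\w\cdot\x)^2<\theta^2+\M[\x]\big\},\\
\z=\x/\rho(\x),\qquad\Gam=\big(\w\w^\top+\theta^2\Sig^{-1}+\M\big)^{-1}.
\end{gather*}
The anchors will be the points of $U$. Note that $\Gam\preceq\Sig/\theta^2$.

Within a component $\normal(\vec0,\Sig')$ we write
\begin{equation}\label{eq:split}
\x=\xi\vec a+\x',\qquad\xi=\frac{\w\cdot\x}{\sqrt{\Sig'[\w]}},\qquad\vec a=\frac{\Sig'\w}{\sqrt{\Sig'[\w]}},\qquad\nu=\frac\theta{\sqrt{\Sig'[\w]}}.
\end{equation}
Here $\xi\sim\normal(0,1)$ is independent of $\x'\sim\normal(\vec0,\vec S)$, where $\vec S=\Sig'-\vec a\vec a^\top$.

\begin{lemma}[Wedge Bound for Mixtures]\label{lem:wedge}
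For every $\M\succeq\vec 0$ we can write $\z=\vec b+\vec c$, where $\vec b\vec b^\top\preceq2\Gam$ always, and
\[
\E[\vec c\vec c^\top]\preceq6\alpha\Gam,\qquad\E[(\bu\cdot\vec c)^4]\sos18\alpha\,\Gam[\bu]^2,\qquad\E\|\Gam^{-1/2}\vec c\|^8=O(d^4).
\]
\end{lemma}
\begin{proof}
Let $\phi=\min(1,\theta/|\w\cdot\x|)$. Within a component, $\phi=\min(1,\nu/|\xi|)$. Put $\alpha'=\pr[|\xi|\le\nu]$. We have $\E[\phi^2]\le4\nu/\sqrt{2\pi}$, $\E[\phi^2\xi^4]\le\nu^2$ and $\phi\le1$. Therefore
\[
\E[\phi^2(1+\xi^4)]\le4\min(1,\nu)\le6\alpha'.
\]
Expanding with~\eqref{eq:split}, we obtain
\begin{align*}
\E[\phi^2\x\x^\top]&=\E[\phi^2\xi^2]\,\vec a\vec a^\top+\E[\phi^2]\,\vec S\preceq6\alpha'\Sig',\\
\E[\phi^4(\vec v\cdot\x)^4]&\sos6\alpha'\big((\vec v\cdot\vec a)^4+6(\vec v\cdot\vec a)^2\vec S[\vec v]+3\vec S[\vec v]^2\big)\sos18\alpha'\,\Sig'[\vec v]^2.
\end{align*}
The average of $\alpha'$ over the components is $\alpha$, and $\Sig'\preceq\Sig$. So for the mixture,
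\begin{equation}\label{eq:phi}
\E[\phi^2\x\x^\top]\preceq6\alpha\Sig,\qquad\E[\phi^4(\vec v\cdot\x)^4]\sos18\alpha\,\Sig[\vec v]^2.
\end{equation}

Now put $\vec W=\theta\,\Gam\Sig^{-1}$, $\vec b=\Gam(\w\w^\top+\M)\z$ and $\vec c=(\theta/\rho)\vec W\x$. Then $\vec b+\vec c=\z$. By Cauchy--Schwarz for the form $\w\w^\top+\M\preceq\Gam^{-1}$,
\[
(\bu\cdot\vec b)^2\le(\w\w^\top+\M)[\Gam\bu]\cdot(\w\w^\top+\M)[\z]\le2\,\Gam[\bu].
\]
We also have $\theta/\rho\le\phi$ and $\vec W\Sig\vec W^\top=\Gam(\theta^2\Sig^{-1})\Gam\preceq\Gam$. So~\eqref{eq:phi} with $\vec v=\vec W^\top\bu$ gives the first two bounds on $\vec c$. The third holds because $\Gam^{-1/2}\vec W\x$ is a mixture of centered Gaussians with covariances at most $\I$.
\end{proof}

It remains to choose $\M$ so that the anchors have enough variance in every direction.

\begin{lemma}[Low-Rank Enlargement of the Band]\label{lem:lowrank}
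There is an $\M\succeq\vec 0$ such that $\|\M\|\le256\kappa^2$, $\pr[U]\le2\alpha$, and
\[
\E[\mathbf 1_U\,\z\z^\top]\succeq\frac{\alpha}{200(r+2)}\,\Gam .
\]
\end{lemma}
\begin{proof}
Let $R=r+2$ and $\beta=\alpha/(200R)$. We minimize
\[
\Psi(\M)=\E[\ln\rho(\x)^2]-\beta\ln\det(\w\w^\top+\theta^2\Sig^{-1}+\M)
\]
over the closed set of matrices $\M\succeq\vec 0$ of rank at most $R$. Let $\vec v$ be a top unit eigenvector of $\M$. Then $\rho^2\ge\|\M\|(\vec v\cdot\x)^2$, and $\E\ln(\vec v\cdot\x)^2\ge-\ln\kappa-2$. The log-determinant is at most $R\ln(1+\|\M\|)$ plus a constant. Since $\beta R<1$, the continuous function $\Psi$ tends to infinity with $\|\M\|$. So a minimizer $\M$ exists.

The event $(\w\cdot\x)^2=\theta^2+\M[\x]$ has probability zero, and $\rho\ge\theta$. We may therefore differentiate under the expectation, and the gradient of $\Psi$ is
\[
\vec G=\E[\mathbf 1_U\,\z\z^\top]-\beta\Gam.
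\]
For every matrix $\vec X$, the curve $(\I+h\vec X)\M(\I+h\vec X)^\top$ is feasible. Differentiating at $h=0$ gives $\vec G\M=\vec 0$.

\emph{The mass of $U$.} Taking the trace of $\vec G\M$ and using $\M\preceq\Gam^{-1}$, we find
\[
\E\Big[\mathbf 1_U\frac{\M[\x]}{\theta^2+\M[\x]}\Big]=\beta\operatorname{tr}(\Gam\M)\le\beta R=\frac\alpha{200}.
\]
So the part of $U$ where $\M[\x]\ge\theta^2$ has mass at most $\alpha/100$. The rest of $U$ lies in $\{|\w\cdot\x|\le\sqrt2\,\theta\}$. That set has mass at most $\sqrt2\,\alpha$, because $|\w\cdot\x|$ has a decreasing density. Hence $\pr[U]\le2\alpha$.

If $\|\M\|>256\kappa^2$, then $U$ contains the event $\{|\w\cdot\x|\le4\sqrt\kappa,\ |\vec v\cdot\x|\ge1/(4\sqrt\kappa)\}$. Its probability is at least $1-1/16-1/5>2\alpha$, a contradiction.

\emph{The rank constraint is not tight.} Suppose that $\M$ has rank $R$. Let $\bu_1,\dots,\bu_R$ be a basis of its range that is orthonormal for the inner product given by $\Sig$. Put $Y=\sum_a(\bu_a\cdot\x)^2$. Since $\vec G\bu_a=\vec0$ and $\Gam\preceq\Sig/\theta^2$,
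\begin{equation}\label{eq:upper}
\E[\mathbf 1_U\,Y/\rho^2]=\beta\sum_a\Gam[\bu_a]\le\frac\alpha{200\,\theta^2}.
\end{equation}

Fix a component $\normal(\vec 0,\Sig')$. As $R=r+2$, the range of $\M$ contains a vector $\bu$ with $\Sig[\bu]=1$, $(\Sig-\Sig')\bu=\vec0$ and $\w^\top\Sig\bu=0$. In this component, $\bu\cdot\x$ is a standard Gaussian independent of $\w\cdot\x$, and $Y\ge(\bu\cdot\x)^2$. Averaging over the components gives
\[
\pr[\,|\w\cdot\x|<\theta,\ Y\le1/16\,]\le\alpha/5.
\]
Hence the event $\{|\w\cdot\x|<\theta,\ \M[\x]<\theta^2,\ Y>1/16\}$ has probability at least $\alpha-\alpha/100-\alpha/5\ge\alpha/2$. On this event $\x\in U$ and $\rho^2\le2\theta^2$. So the left side of~\eqref{eq:upper} is at least $\alpha/(64\theta^2)$, a contradiction.

Therefore $\M+h\bu\bu^\top$ is feasible for all $\bu$ and all $h\ge0$. This gives $\vec G\succeq\vec0$, as required.
\end{proof}

For a single Gaussian no enlargement is needed, and the anchors satisfy a stronger property.

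\begin{lemma}\label{lem:single}
Let $r=0$ and $\M=\vec0$. Then $\pr[U]=\alpha$, and for every $\bu\ne\vec0$,
\[
\pr\big[(\bu\cdot\z)^2\le\Gam[\bu]/900\ \big|\ U\big]\le1/10.
\]
\end{lemma}
\begin{proof}
Use~\eqref{eq:split} with $\Sig'=\Sig$. Then $U=\{|\xi|<\nu\}$, and $\nu\le1$ because $\alpha\le1/4$. Conditioned on $U$, the variable $\xi/\nu$ has density at most $\sqrt e/2<1$, and
\[
\bu\cdot\z=\frac{\bu\cdot\vec a}{\sqrt{\Sig[\w]}}\cdot\frac\xi\nu+\frac{\bu\cdot\x'}\theta
\]
is a sum of two independent terms. The Sherman--Morrison formula gives
\[
\Gam=\frac{\vec a\vec a^\top}{\theta^2+\Sig[\w]}+\frac{\vec S}{\theta^2}.
\]
So one of $(\bu\cdot\vec a)^2/\Sig[\w]$ and $\vec S[\bu]/\theta^2$ is at least $\Gam[\bu]/2$. The corresponding term, and hence the sum, has density at most $\sqrt{2/\Gam[\bu]}$. The claim follows from $2\sqrt2/30<1/10$.
\end{proof}

From now on, set
\begin{equation}\label{eq:lambda}
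\lambda=12000\ \text{ if }r=0,\qquad\qquad\lambda=12000(k+r)\ \text{ if }r\ge1.
\end{equation}

\begin{lemma}[Samples Decompose into Blocks]\label{lem:sample}
Let $D_\x\in\G(k,r,\kappa)$. Fix a unit vector $\w$ and a number $m$ with $8\lambda^3\le m\le n/(4k)$, and draw $n$ examples from $D$. With probability $1-O(kd^4\lambda^2n/m^2)$, the points $\p_i$ are well defined, have norm at most $B^2$, and admit a block decomposition.
\end{lemma}
\begin{proof}
With probability at least $1-2/n$, all examples satisfy $\|\x_i\|\le B$ and $|\w\cdot\x_i|\ge1/B$. Assume this. Then $\|\p_i\|\le B^2$.

Attach to each example the index $j$ of the distribution $D_j$ that generated it, and let $V_j$ be the set of examples with index $j$. We build a block for each $j$ with $\pi_j\ge4m/n$. There is at least one such $j$, since $4m/n\le1/k$.

Fix such a $j$ and apply the construction above to $D_j$ with $\alpha=m/(n\pi_j)$. Take $\M=\vec0$ if $r=0$, and take $\M$ from Lemma~\ref{lem:lowrank} otherwise. The bounds on $\theta$ and $\|\M\|$ give $\I/(258\kappa^2)\preceq\Gam\preceq\kappa^2n^2\I$. Set
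\[
H_j=\{i\in V_j:\x_i\in U\},\qquad\ell_i=\Big\lceil\log_2\frac{\rho(\x_i)}{|\w\cdot\x_i|}\Big\rceil.
\]
Then $\ell_i=0$ outside $H_j$, and $\ell_i\le L$ because $\rho(\x_i)\le17\kappa B$. Moreover, $\q_i$ is $\z_i=\x_i/\rho(\x_i)$ times a scalar of absolute value in $(1/2,1]$. The label affects only the sign of this scalar.

Change coordinates so that $\Gam=\I$, and write $\z_i=\vec b(\x_i)+\vec c(\x_i)$ as in Lemma~\ref{lem:wedge}. Consider
\[
|H_j|,\qquad\sum_{i\in H_j}\z_i\z_i^\top,\qquad\sum_{i\in H_j}(\z_i\otimes\z_i)(\z_i\otimes\z_i)^\top,\qquad\sum_{i\in V_j}\vec c(\x_i)\vec c(\x_i)^\top.
\]
Each is a sum of $n$ i.i.d.\ terms whose expected squared Frobenius norm is $O(d^4)$. By Chebyshev's inequality, all four are within $m/\lambda$ of their means, except with probability $O(d^4\lambda^2n/m^2)$. Assume this as well, and recall that $n\pi_j\alpha=m$.

Then $|H_j|\le3m$, and Lemma~\ref{lem:wedge} gives (B3). By Lemma~\ref{lem:wedge} and Fact~\ref{fact:sos}(a,b),
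\[
\E[\mathbf 1_U(\bu\cdot\z)^4]\sos(8\cdot4\cdot2\alpha+8\cdot18\alpha)\,\Gam[\bu]^2=208\alpha\,\Gam[\bu]^2.
\]
Together with Fact~\ref{fact:sos}(c), this gives (B1).

If $r\ge1$, then (B2) follows from Lemma~\ref{lem:lowrank}, because $\frac14\big(\frac1{200(r+2)}-\frac1\lambda\big)\ge\frac1\lambda$. In this case $k\le\lambda$, so the block need not be strong.

If $r=0$, then $|H_j|\ge0.9m$. Slabs have VC dimension $O(d)$, and intersecting them with a fixed event does not increase it. So by Lemma~\ref{lem:single} and the VC inequality, the following holds except with probability $O(dn/m^2)$: for every $\bu\neq\vec 0$, at most $0.15m$ indices $i\in H_j$ have $(\bu\cdot\z_i)^2\le\Gam[\bu]/900$. Any subset containing half of $H_j$ then has at least $0.3m$ indices with $(\bu\cdot\q_i)^2\ge\Gam[\bu]/3600$. Hence (B2) holds and the block is strong.

Finally, each $j$ contributes at most $4m$ to $\E|J|$, whether or not it yields a block. So $|J|\le5km$ except with probability $n/m^2$. A union bound over $j$ completes the proof.
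\end{proof}

\subsection{Algorithm and Analysis: Proof of Theorem~\ref{thm:main}}\label{sec:final}

We use the following form of the ellipsoid method~\cite{GLS88}. Given an ellipsoid with center $\vec o$ and a vector $\vec g\ne\vec0$, one can compute an ellipsoid that contains its half $\{\bu:\vec g\cdot\bu\ge\vec g\cdot\vec o\}$ and has at most $e^{-1/(2d+2)}$ times its volume.

\begin{center}
\fbox{\parbox{6in}{
\textbf{Input:} Sample access to $D$; parameters $k,r,\kappa,\eps$.\\
\textbf{Output:} A rejection or a unit vector.
\begin{enumerate}
\item Set $\lambda$ as in~\eqref{eq:lambda}, $\alpha_0=\eps/(41k)$, and $n=\lceil(Cdk\log\kappa/\eps)^C\rceil$ for a large constant $C$.
\item For $\alpha=\alpha_0,2\alpha_0,4\alpha_0,\dots$, while $\alpha\le1/(4k)$: set $m=\alpha n$, let $\mathcal E$ be the ball of radius $2$ about the origin, and repeat $\lceil5d^2\ln(2/\Delta)\rceil$ times:
\begin{enumerate}
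\item Let $\w$ be the normalized center of $\mathcal E$, or any unit vector if the center is $\vec 0$.
\item Draw $n$ fresh examples. If $\w$ misclassifies fewer than $40km$ of them, return $\w$.
\item Run Algorithm 1 on $\w$ and these examples. If it rejects, reject. Otherwise update $\mathcal E$ with its output $\vec g$.
\end{enumerate}
\item Return an arbitrary unit vector.
\end{enumerate}}}

\smallskip Algorithm 2: Testable Learner for Mixtures
\end{center}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $\log(1/\Delta)=O(\log(n\kappa))$. So Algorithm 2 draws
\[
Q=O(d^2\log(n\kappa)\log(2/\eps))
\]
batches and runs in time $\poly(d,k,1/\eps,\log\kappa)$. Each batch is independent of the vector $\w$ with which it is used. By Proposition~\ref{prop:oracle}(ii), every update has $\w\cdot\vec g<0$. In particular $\vec g\ne\vec0$, and $\vec g\cdot\vec o\le0$ for the current center $\vec o$.

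\emph{Completeness.} Let $D_\x\in\G(k,r,\kappa)$. By Lemma~\ref{lem:sample} and Proposition~\ref{prop:oracle}, the probability of rejection is $O(Qkd^4\lambda^2/(\alpha_0^2n))$. This is at most $1/10$ when $C$ is large.

\emph{Soundness.} Let $D$ be arbitrary. Put $\eps'=\eta\alpha_0/4$, and fix a unit vector $\w^*$ with $\err(\w^*)\le\opt+\eps'$. By Chebyshev's inequality, with probability at least $9/10$ the empirical errors of $\w^*$ and of the current $\w$ are within $\eps'$ of their true errors on every batch. Assume this.

Consider a value $\alpha\ge2\,\opt/\eta$ in the loop. On each batch, $\w^*$ makes at most $(\opt+2\eps')n\le\eta m$ mistakes. By Proposition~\ref{prop:oracle}(i), every $\bu$ within distance $\Delta$ of $\w^*$ satisfies $\vec g\cdot\bu\ge0\ge\vec g\cdot\vec o$. So $\mathcal E$ always contains a ball of radius $\Delta$. If all repetitions were completed, its volume would be smaller than that of such a ball. Hence the algorithm rejects or returns no later than the first such $\alpha$.

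That value is at most $\max(\alpha_0,4\,\opt/\eta)$. A returned vector therefore has error at most
\[
40k\max(\alpha_0,4\,\opt/\eta)+\eps'\le\frac{160k}\eta\,\opt+\eps.
\]
If the loop has no value $\alpha\ge2\,\opt/\eta$, then $2\,\opt/\eta>1/(8k)$, and this bound holds for every vector. Since $1/\eta=O(\lambda^{15})$, the factor $160k/\eta$ is as claimed.

\emph{Amplification.} Run Algorithm 2 independently $O(\log(2/\tau))$ times with accuracy $\eps/2$, and reject if at least half of the runs reject. Completeness follows from Hoeffding's inequality. By the same inequality, with probability $1-\tau/2$ fewer than half of the runs return a vector violating the error bound. So if we do not reject, some returned vector satisfies it. Output the returned vector with the least error on $O(\log(2/\tau)/\eps^2)$ fresh examples.
\end{proof}

\section{Hardness of Proper Learning under Mixtures}

We reduce from finding a small satisfying assignment of a monotone formula, a problem introduced in~\cite{ABMP01}. Formulas are trees of AND and OR gates of arbitrary fan-in, and an OR with no inputs is false. We identify an assignment with its set $Z\subseteq[k]$ of true variables.

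\subsection{From Monotone Formulas to Mixtures}

Each variable becomes one Gaussian. The linear encoding of the gates is the one used in secret sharing~\cite{BL88}, with the roles of AND and OR exchanged.

\begin{lemma}\label{lem:encode}
Given a monotone formula with $d$ nodes on $k$ variables, one can describe in polynomial time an efficiently samplable distribution $D$ on $\R^d\times\{\pm1\}$, with $D_\x\in\G(k,0,\kappa)$ for some $\kappa=O(k^2d^3)$, such that:
\begin{enumerate}[label=(\roman*)]
\item If $Z$ satisfies the formula, then $\opt\le(|Z|+1)/k$.
\item If no $Z$ with $|Z|\le k/2$ satisfies the formula, then $\opt\ge1/8$.
\end{enumerate}
\end{lemma}
\begin{proof}
Index the coordinates by the nodes, and let $o$ be the root. For $j\in[k]$, let $W_j$ consist of the following vectors:
\begin{itemize}
\item $\vec e_g-\vec e_h$, for each AND gate $g$ and each child $h$ of $g$;
\item $\vec e_g-\sum_{h\text{ child of }g}\vec e_h$, for each OR gate $g$;
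\item $\vec e_g$, for each leaf $g$ labeled by the variable $j$.
\end{itemize}
To sample from $D$, choose $j$ uniformly and set
\[
\x=\xi\vec e_o+d\sum_{\vec a\in W_j}\xi_{\vec a}\vec a+\frac{\x_0}{kd},\qquad y=\sign(\xi),
\]
where $\xi$, the $\xi_{\vec a}$ and $\x_0\sim\normal(\vec0,\I)$ are independent standard Gaussians. The eigenvalues of each covariance lie between $(kd)^{-2}$ and $O(d^3)$.

For a nonzero vector $\w$, define $\nu_j>0$ by
\[
\nu_j^2=d^2\sum_{\vec a\in W_j}(\w\cdot\vec a)^2+\frac{\|\w\|^2}{(kd)^2}.
\]
The error of $\w$ on component $j$ is $1/\pi$ times the angle between $(w_o,\nu_j)$ and $(1,0)$.

For (i), define $\w\in\{0,1\}^d$ from the root down, starting with $w_o=1$. An AND gate passes its value to all its children. An OR gate with value $1$ passes $1$ to one child that is true under $Z$. All other nodes get $0$. Only true nodes get the value $1$, so $\w$ is orthogonal to $W_j$ for every $j\notin Z$. On these components the error is at most $\nu_j\le1/k$.

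For (ii), suppose that $\err(\w)<1/8$. Let $Z$ be the set of components on which the error is at least $1/4$. Then $|Z|<k/2$. For $j\notin Z$ we have $\nu_j<w_o$, and so $|\w\cdot\vec a|<w_o/d$ for all $\vec a\in W_j$.

We claim that every node $g$ that is false under $Z$ has $|w_g|<d_gw_o/d$, where $d_g$ is the size of its subtree. For a false leaf this is immediate. A false AND gate has a false child, and a false OR gate has only false children, so the claim follows by induction. At the root it would read $w_o<w_o$. Hence $Z$ satisfies the formula.
\end{proof}

\subsection{Creating a Gap: Proof of Theorem~\ref{thm:hard}}

We use the following standard consequence of the randomized Exponential Time Hypothesis. It follows by splitting a $3$-coloring instance into $t$ parts.

\begin{fact}[\cite{IPZ01,CHKX06}]\label{fact:clique}
Under the randomized Exponential Time Hypothesis, there is no constant $c$ such that, for every fixed $t$, a bounded-error algorithm decides in time $O_t(N^c)$ whether an $N$-vertex graph has a $t$-clique.
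\end{fact}

The next lemma combines the hashing argument of Marx~\cite{Mar13} with a disperser-type encoding in the spirit of Umans~\cite{Uma99}. We give the proof because we need the gap in terms of the number of variables.

\begin{lemma}\label{lem:gap}
Fix $t\ge2$. Given a graph on $N$ vertices, one can construct in randomized time $O_t(N^6)$ a monotone formula on $k=\lceil N^{1/t}\rceil$ variables with the following properties. If the graph has a $t$-clique, then some set of size $O(t^2\log k)$ satisfies the formula. If it has none, then with probability $1-o(1)$ no set of size at most $k/2$ does.
\end{lemma}
\begin{proof}
For each vertex $v$, let $C(v)$ consist of $\lceil\log_2N\rceil$ independent uniform elements of $[k]$. Call $v$ \emph{active} under $Z$ if $C(v)\subseteq Z$. This condition is an AND of variables. Choose independent uniformly random maps $h_1,\dots,h_{2k}$ from the vertices to $[k^2]$. The formula is
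\[
\bigwedge_{i\le2k}\ \ \bigvee_{(c_1,\dots,c_t)\in[k^2]^t}\ \ \bigwedge_{a<b}\ \ \bigvee_{\substack{(u,v):\ uv\text{ an edge}\\h_i(u)=c_a,\ h_i(v)=c_b}}\big(u\text{ and }v\text{ are active}\big).
\]
Its size is $O_t(k^{2t+1}N^2\log N)\le O_t(N^6)$. If $v_1,\dots,v_t$ is a clique, then $Z=\bigcup_aC(v_a)$ satisfies the formula, and $|Z|=O(t^2\log k)$.

Now fix $Z$ with $|Z|\le k/2$. Each vertex is active independently with probability at most $1/N$. So $k$ or more vertices are active with probability at most $1/k!$. If fewer are active, then each $h_i$ is injective on them with probability at least $1/2$. By a union bound, with probability at least $1-2^k(1/k!+4^{-k})=1-o(1)$, every such $Z$ has a map $h_i$ that is injective on its active vertices.

Suppose that such a $Z$ satisfies the formula, and take the tuple $(c_1,\dots,c_t)$ that works for this $i$. Each $c_a$ is the image of a unique active vertex $v_a$, and $v_av_b$ is an edge for all $a<b$. So the graph has a $t$-clique.
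\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Fix $t$, and apply Lemmas~\ref{lem:gap} and~\ref{lem:encode} to an $N$-vertex graph. If the graph has no $t$-clique, then $\opt\ge1/8$ with probability $1-o(1)$. If it has one, then $\opt=O(t^2\log k/k)$. In that case a learner as in (i) finds, with probability $2/3$, a vector of error at most $1/10+o(1)$ as $N\to\infty$.

Estimating the error of the output distinguishes the two cases. This takes time $O_t(N^c)$ with $c$ independent of $t$, which contradicts Fact~\ref{fact:clique}.

For (ii), every centered Gaussian with a positive definite covariance at most $\kappa\I$ is a $d$-fold soft localization of $\normal(\vec0,\kappa\I)$. So the same marginal lies in $\G(1,r,\kappa)$ with $r=d=O_t(k^{6t})$. For fixed $t$, a factor $r^{o(1)}$ is $o(k/\log k)$, and the same argument applies.
\end{proof}

\end{document}
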